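# An Amenability Theory of Predictability in Latent World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent world model with a linear predictor relies on its encoder to make the effect of every action linear. The usual hope is that a wide enough encoder can do this without discarding the state. We determine exactly how much of the state it can keep, for every smooth, controllable, volume-preserving system on a closed manifold, with no limit on width. The answer depends on the *loop group*, formed by the Jacobians of the forward and backward action sequences that return a state to itself. Every such system has a largest quotient whose loop group is amenable. We prove that, as the prediction error tends to zero at the scale of the readout, the least achievable readout error of any task variable converges to its mean conditional variance given this quotient. In particular, the whole state can be kept if and only if the loop group is amenable. Two results give the formula. Along a canonical foliation, every whitened encoder varies by at most a width-independent multiple of its own one-step error. On the quotient, there are encoders of vanishing relative error that keep distinct states far apart. The theorem identifies the planning costs for which a small prediction error can certify a small regret.

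## 1 Introduction

A latent world model maps observations to features and predicts how actions move those features. A predictor that is linear in the latent state is attractive because its rollouts are cheap and its errors are easy to propagate. The difficulty then moves to the encoder, which must make the dynamics linear while keeping the variables that a task depends on.

You et al. (2026) study this trade-off for planning. They bound a planner's suboptimality by the discrepancy between predicted and true plan-costs. Under a linear latent model, they bound that discrepancy by an accumulated one-step residual. They price the on-manifold part of the residual by the non-normality of a single transition operator, and they propose to lower it with a more linearizable representation and a state readout. Their analysis does not say when such a representation exists. With actions, one feature space must be nearly invariant under a whole family of operators, and these do not commute.

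This paper settles the question for conservative controllable systems. The class isolates the effect of actions. Each action's Koopman operator is unitary, hence normal, and no plan leaves the support of the data. Without actions there is no price at all. With actions there can be one that no width removes, and we compute it exactly.

**Contributions.**

**(1) An exact price for every task (Section 3).** We construct the largest quotient of the system whose loop group is amenable. The irreducible readout error of a linearly predictable representation equals the variance that this quotient does not explain. No genericity, hyperbolicity or Gaussian assumption is made.

**(2) A width-independent erasure inequality (Section 4.1).** Along the non-amenable directions and their Lie brackets, an encoder varies by at most a constant times its prediction error. Driving the relative error to zero therefore erases these directions from the latent geometry.

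**(3) A matching construction (Section 4.2).** All of the quotient can be retained at arbitrarily small relative error, even when the system has no exact finite-dimensional linear model. Section 5 computes the quotient in examples.

Complete proofs of the results sketched in the main text are in the appendices.

## 2 Related Work

**Joint-embedding world models.** Klindt et al. (2026) and Zhang et al. (2026) prove identifiability for Gaussian latent worlds, without and with actions. Pariente et al. (2026) train world models with bilinear latent dynamics and justify the restriction by a possibly infinite-dimensional embedding. We take the whitened gap, the language of taxes and the planning bound from You et al. (2026). Our question is what survives at finite but unrestricted width.

**Koopman models with inputs.** Our predictors have the input-state separable form of Haseli and Cortés (2023), who measure model quality by closeness to invariance. Shang et al. (2026) characterize exact linear time-invariant embeddings, and Heeg and Worthmann (2026) study limitations of that model class. Korda and Mezić (2018) prove finite-horizon convergence for growing dictionaries. These results do not determine which information a nearly invariant dictionary can carry.

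**Random volume-preserving dynamics.** Dolgopyat et al. (2004) and Bedrossian et al. (2024) obtain mixing under non-degeneracy assumptions on the derivative dynamics. DeWitt and Dolgopyat (2025) prove an essential spectral gap when every covector expands on average; they do not need accessibility. Coti Zelati et al. (2025) characterize enhanced dissipation by the absence of finite-dimensional invariant subspaces. Our inequality is relative to a foliation and assumes no expansion. It has no compact error term, and the bundle on which expansion does occur may be proper and non-integrable.

**Amenability.** The link between amenability and nearly invariant projections is due to Connes (1976) and Bekka (1990). The closest precedents for our criterion are algebraic: Burger's (1991) criterion for relative property (T), and the spectral gap theorem of Bekka and Guivarc'h (2015) for affine maps of nilmanifolds. Our proof also uses Furstenberg's (1963) expansion argument and adapts Hörmander's (1967) smoothing along vector fields.

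## 3 A Structure Theory for Linear Latent Prediction

### 3.1 Setup

Let $M$ be a closed connected manifold of dimension $n\ge1$ with a smooth positive probability density $\mu$. The state evolves by
$$x_{t+1}=T_{u_t}x_t,\qquad u_t\in\mathcal U .$$
Here $\mathcal U\subset\mathbb R^m$ is a closed ball, $(u,x)\mapsto T_ux$ is smooth, and each $T_u$ is a diffeomorphism preserving $\mu$. For a plan $w=(u_1,\dots,u_H)$ put $T_w=T_{u_H}\circ\dots\circ T_{u_1}$.

We assume *accessibility*: for every $x$, some end-point map $w\mapsto T_wx$ has rank $n$ at some point. By Sard's theorem this holds whenever every state can be steered to every other.

States are drawn from $\mu$, and actions are independent and uniform. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $e^Y$ for the time-one flow of a vector field $Y$.

A *whitened encoder* of width $d$ is a map $\phi\in L^2(\mu;\mathbb R^d)$ with mean zero and identity covariance. Its $H$-step *gap* is defined by
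$$\delta_H(\phi)^2=\mathbb E_w\min_{A,b}\|\phi\circ T_w-A\phi-b\|^2,\qquad \delta=\delta_1. \tag{1}$$
The minimizer is $b=0$ and $A(w)=\int(\phi\circ T_w)\phi^\top d\mu$. This matrix is a contraction, and
$$\delta_H(\phi)^2=d-\mathbb E\|A(w)\|_F^2 .$$
The predictor may depend on the actions in any way. Lower bounds on the gap therefore also apply to bilinear predictors and to predictors of the form $Az+Bu$.

A *task variable* is a real function $f\in L^2(\mu)$, for example the physical distance to a goal. A *readout* is a Lipschitz map $\psi:\mathbb R^d\to\mathbb R$. The product $\mathrm{Lip}(\psi)\,\delta(\phi)$ expresses the prediction error in the units of the task. Define the *action tax*
$$\mathrm{Tax}_f(\varepsilon)=\inf\big\{\|\psi\circ\phi-f\|^2:\ \mathrm{Lip}(\psi)\,\delta(\phi)\le\varepsilon\big\}, \tag{2}$$
where the infimum is over all widths, whitened encoders and readouts.

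For a single invertible map without actions, the tax is zero for every $\varepsilon>0$. To see this, split the centered $f$ along $N$ equal spectral arcs, as in P3 of You et al. (2026). The real and imaginary parts of the pieces span an encoder with $\delta^2=O(1/N)$. An affine readout with Lipschitz constant at most $\|f\|$ recovers $f$ from it.

### 3.2 The loop group and the predictable quotient

Let $G$ be the group generated by the maps $T_u$, and let $G_x$ be the stabilizer of $x$. The *loop group* is
$$\Gamma_x=\overline{\{dg_x:\ g\in G_x\}}\subset GL(T_xM).$$
Accessibility makes $G$ transitive, so all loop groups are conjugate.

Call a linear action *amenable* if the closure of its image is an amenable locally compact group. Concretely, a finite-index subgroup is block triangular in some basis, with diagonal blocks that are scalar multiples of orthogonal matrices (see Moore, 1979). Amenability passes to subgroups, finite-index overgroups, duals, invariant subspaces, quotients and extensions (Bekka et al., 2008, Appendix G).

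If the actions on $V/D_1$ and $V/D_2$ are amenable, so is the action on $V/(D_1\cap D_2)$, which embeds in their direct sum. Hence there is a smallest $G_x$-invariant subspace $D_x\subset T_xM$ such that the action on $T_xM/D_x$ is amenable.

These subspaces form a smooth $G$-invariant bundle $D$. The spans of its iterated Lie brackets are also invariant, so they have constant rank and stabilize at the tangent bundle of a foliation $\mathcal F$.

A *quotient* of the system is a surjective submersion onto a closed manifold, possibly a point, through which every $T_u$ descends.

**Lemma 1 (The predictable quotient).** *There is a quotient $p:M\to B$ such that $f\in L^2(\mu)$ is a function of $p$ if and only if $f\circ e^Y=f$ for every smooth section $Y$ of $D$. The system on $B$ has an amenable loop group. Every quotient with an amenable loop group factors through $p$.*

The proof is in Appendix A. We write $P_B$ for conditional expectation given $p$.

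### 3.3 The price of a task

**Theorem 1 (Exact action tax).** *For every task variable $f$,*
$$\lim_{\varepsilon\downarrow0}\mathrm{Tax}_f(\varepsilon)=\|f-P_Bf\|^2. \tag{3}$$
*In particular, the limit vanishes for all $f$ if and only if the loop group is amenable.*

We prove this in Section 4.3. It has a direct consequence for planning. Starting from $x\sim\mu$, a planner draws $N$ random plans of length $H$. It rolls each forward by $\hat z_{t+1}=A(u_t)\hat z_t$ from $\hat z_0=\phi(x)$, and executes the plan with least $\psi(\hat z_H)$. Its regret is the true cost $f(x_H)$ of that plan minus the least true cost among the candidates.

**Corollary 1 (Which costs can be certified).** *The expected regret is at most $2\sqrt N\,\mathrm{Cert}_H$, where*
$$\mathrm{Cert}_H=\|\psi\circ\phi-f\|+H\,\mathrm{Lip}(\psi)\,\delta(\phi).$$
*For each $H\ge1$, the infimum of $\mathrm{Cert}_H$ over all models is zero if and only if $f=P_Bf$. As $H\to\infty$, the infimum tends to $\|f-P_Bf\|$.*

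*Proof.* The first claim follows the argument of You et al. (2026). Each pair $(x_t,u_t)$ has the data distribution and each $A(u)$ is a contraction. Telescoping bounds the root-mean-square latent error by $H\delta(\phi)$, and hence the root-mean-square cost error by $\mathrm{Cert}_H$. Regret is at most twice the largest of the $N$ cost errors.

For every $\varepsilon>0$, the infimum lies between $\min\{\mathrm{Tax}_f(\varepsilon)^{1/2},H\varepsilon\}$ and $\mathrm{Tax}_f(\varepsilon)^{1/2}+H\varepsilon$. The other claims now follow from (3). ∎

**Reading.** Problem (2) ranges over all encoders of all widths. Its limiting value is determined by a subbundle that is read off from one group of $n\times n$ matrices.

## 4 Pricing What Is Erased and What Is Retained

### 4.1 The erased directions

**Theorem 2 (Erasure).**

*(i) For every smooth section $Y$ of $D$ there is a constant $C_Y$ such that every whitened encoder, of any width, satisfies*
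$$\|\phi\circ e^Y-\phi\|\le C_Y\,\delta(\phi). \tag{4}$$

*(ii) Suppose the fibers of $p$ are the leaves of $\mathcal F$. Then there is $c>0$ such that, for every whitened encoder and every $H\ge1$,*
$$\delta_H(\phi)^2\ge(1-e^{-cH})\,\|\phi-P_B\phi\|^2. \tag{5}$$
*If $\mathcal F$ has a single leaf, the right side equals $(1-e^{-cH})\,d$.*

*Proof sketch.* A fixed number of random words of length $j$ stretch all directions of $D$ by a factor $e^{cj}$, while accumulating only $\sqrt j$ times the prediction error. An encoder that is nearly constant along $D$ at scale $r$ is therefore nearly constant at scale $e^{cj}r$. Smoothing over a free nilpotent group makes the constant in this comparison independent of $j$. A localization in log-frequency shows that the encoder's oscillation decays geometrically toward small scales, up to a multiple of the prediction error. The two estimates together bound the oscillation by that multiple. The full proof is in Appendices B and C. ∎

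**Consequence for latent goals.** Consider a planner whose cost is the latent distance to a goal $x_g$. Replacing $x_g$ by $e^Yx_g$ changes the cost of every plan by at most $|\phi(e^Yx_g)-\phi(x_g)|$. By (4), the root-mean-square change is within a constant factor of the model's one-step error. Typical latent distances are of order $\sqrt d$. As $\delta^2/d\to0$, the two goals therefore merge at the scale of the latent space.

### 4.2 The retained quotient

**Theorem 3 (Retention).** *Suppose $\dim B\ge1$, and fix a Riemannian distance on $B$. For every $\varepsilon>0$ there are a continuous whitened encoder $\phi$ that factors through $p$, of some width $d$, and a set $M_0$ with $\mu(M_0)\ge1-\varepsilon$, such that $\delta(\phi)^2\le\varepsilon d$ and*
$$|\phi(x)-\phi(y)|^2\ge(2-\varepsilon)\,d\quad\text{for all }x,y\in M_0\text{ with }\mathrm{dist}(px,py)\ge\varepsilon .$$

The value $2d$ is the mean squared latent distance between two independent states.

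*Proof sketch.* Amenability supplies a profile on each tangent space of $B$ that every action nearly preserves. At a small scale these profiles define a nearly invariant kernel concentrated near the diagonal. A spectral threshold turns the kernel into a projection, and an orthonormal basis of its range is the encoder. The full proof is in Appendix D. ∎

### 4.3 Assembling the two bounds

*Proof of Theorem 1.* The limit exists by monotonicity, and a constant readout shows that it is finite.

For the lower bound, take models with $\mathrm{Lip}(\psi_k)\delta(\phi_k)\to0$ whose readout errors tend to the limit. Put $f_k=\psi_k\circ\phi_k$. By (4), $\|f_k\circ e^Y-f_k\|\to0$ for every section $Y$ of $D$. Composition with $e^Y$ is bounded on $L^2$, so any weak limit point $f_\infty$ is invariant under these flows. By Lemma 1 it is a function of $p$. Hence
$$\lim\|f_k-f\|\ge\|f_\infty-f\|\ge\|P_Bf-f\|.$$

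For the upper bound, a constant readout suffices if $B$ is a point. Otherwise let $h$ be a Lipschitz function on $B$, and put $\Lambda=\sup|h|$. Take $\phi$ and $M_0$ from Theorem 3 with $\varepsilon<1$, and define
$$\psi(z)=\min\Big\{\Lambda,\ \inf_{y\in M_0}\Big(h(py)+\frac{2\Lambda}{\sqrt d}\,|z-\phi(y)|\Big)\Big\}.$$
Then $|\psi|\le\Lambda$ and $\mathrm{Lip}(\psi)\delta(\phi)\le2\Lambda\sqrt\varepsilon$.

Let $x\in M_0$ and $z=\phi(x)$. Every $y$ with $\mathrm{dist}(px,py)\ge\varepsilon$ gives a term of at least $\Lambda$. Every other $y$ gives at least $h(px)-\varepsilon\,\mathrm{Lip}(h)$, and $y=x$ gives $h(px)$. Thus $\|\psi\circ\phi-h\circ p\|\to0$ as $\varepsilon\to0$. Letting $h\circ p$ approach $P_Bf$ proves (3).

Finally, Lemma 1 shows that $P_B$ is the identity exactly when the loop group is amenable. ∎

## 5 Worked Systems

**Additive control on a torus.** Let $T_ux=S(x)+u$ on $\mathbb T^n$, where $S$ is a volume-preserving diffeomorphism and $m=n$. Then $G$ is generated by $S$ and all translations. The loop group is the closed group generated by the matrices $dS_x$. The bundle $D$ is a constant subspace, and $B$ is the quotient of $\mathbb T^n$ by the closure of that subspace. Three cases show the range of behavior.

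- If the Jacobians are simultaneously triangular, as in a feedforward cascade, then $B=M$, however strong the nonlinearity.
- If $S$ is a hyperbolic automorphism, the loop group is cyclic and again $B=M$. Yet no encoder has $\delta=0$. A translation-invariant finite-dimensional space is spanned by characters, and every nontrivial character has an infinite orbit under $S$.
- Let $S(\theta,y)=(\theta,S_\theta y)$ on $\mathbb T^1\times\mathbb T^2$, and suppose the Jacobians of the maps $S_\theta$ generate a non-amenable closed group. Then $D$ is the $y$-plane and $p=\theta$. Zero error is attainable, but every whitened encoder spends at most $C\delta^2$ of its total variance $d$ on dependence on $y$.

**Surfaces.** Every action on a line is amenable, so $D$ never has rank one. On a surface, either the whole state is retained or $\delta_H^2\ge(1-e^{-cH})d$ for every encoder.

**A kicked rotor with one input.** On $(\mathbb R/2\pi\mathbb Z)^2$ let
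$$T_u(a,b)=(b,\ 2b-a+K\sin b+u),\qquad dT_u=J(b)=\begin{pmatrix}0&1\\-1&2+K\cos b\end{pmatrix}.$$
The system is accessible in two steps. For $K=0$ the loop group is abelian, so the whole state is retained.

Let $K\ne0$, and suppose the loop group is amenable. It then fixes a probability on the projective line of one tangent space. Transport by $G$ gives an equivariant family $\nu_{(a,b)}$.

Since $dT_u$ does not depend on $u$, the measure $\nu_{(a,b)}$ is locally constant in its second coordinate. Write it as $\nu_a$. Equivariance reads $\nu_b=J(b)\nu_a$ for all $a,b$, so the family is a single measure fixed by every $J(b)$.

The matrix $J(0)J(\pi)^{-1}$ is a nontrivial shear. Its only invariant probability is the point mass at the vertical line, and $J(0)$ moves that line. This is a contradiction. For every $K\ne0$, therefore, $B$ is a point and the limiting tax is the full variance of $f$.

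## 6 Discussion and Outlook

**What the theory prescribes.** If a task variable factors through $B$, width and a nonlinear readout can make the planning certificate arbitrarily small. If it does not, no encoder can. One must then change the predictor or use a different certificate. The bundle $D$ locates the directions in which linearity fails.

**Scope and limitations.** The results concern invertible, volume-preserving systems with continuous actions, and encoders of the current state. They do not cover friction or contact. The constants are not explicit. Theorem 3 gives no bound on width, and it uses general matrices $A(u)$.

Corollary 1 limits what prediction error can certify. It is not a lower bound on actual regret. A growing dictionary can predict a fixed observable over a fixed horizon, as in Korda and Mezić (2018), while its gap stays large.

**Outlook.** It remains to find the width needed on the amenable side and to identify the retained quotient for dissipative systems.

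## 7 Conclusion

In a conservative controllable world, linear latent prediction retains exactly the largest quotient with an amenable loop group. Encoders can separate that quotient at vanishing relative error, and along the foliation that defines it they vary by at most a constant times their error. The price of any task is its mean conditional variance given the quotient.

---

**Appendix overview.** Appendix A draws the consequences of accessibility and proves Lemma 1. Appendix B proves an expansion lemma and a smoothing lemma. Appendix C combines them to prove Theorem 2, and Appendix D proves Theorem 3. A *random step* is $T_u$ or $T_u^{-1}$ with equal probability, with $u$ uniform. We write $w_j$ for a product of $j$ independent random steps.

## A Homogeneity and the predictable quotient

**Lemma A1 (Consequences of accessibility).** *There is a smooth family $(g_t)$ in $G$, indexed by an open Euclidean ball, such that $g_0=\mathrm{id}$ and $t\mapsto g_tx$ is a submersion for every $x$. Moreover:*

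*(a) $G$ is transitive, and every $G$-invariant field of subspaces is smooth.*

*(b) For a smooth compactly supported probability density $\beta$, the operator $S_\beta f=\int f\circ g_t\,\beta(t)\,dt$ has a smooth kernel. An integrable function invariant under almost every $T_u$ is constant.*

*(c) If $(a_k)$ is bounded in $L^2$ and $\mathbb E\|a_k\circ T_u-a_k\|^2\to0$, then $\|a_k-\int a_k\,d\mu\|\to0$.*

*(d) The only probability on $M$ that is stationary for the random step is $\mu$.*

*Proof.* Full rank is an open condition. So for each $x$ there is an interior plan $w$ such that $s\mapsto T_w^{-1}T_{w+s}y$ is a submersion at $s=0$ for all $y$ near $x$. Cover $M$ by finitely many such neighborhoods, compose the corresponding families, and shrink the parameter ball. The letters of the base plans $w$ can be chosen from any prescribed set of full measure.

(a) Orbits are open and $M$ is connected. A smooth local right inverse of $t\mapsto g_tx$ transports an invariant subspace smoothly.

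(b) The map $(t,x)\mapsto(x,g_tx)$ is a submersion, so it pushes $\beta\otimes\mu$ to a smooth density. A function invariant under almost every $T_u$ is invariant under all of them, by continuity in $L^1$. It then equals $S_\beta f$, so it is smooth, and it is constant by transitivity.

(c) Every subsequence has a further subsequence along which $\|a_k\circ T_u-a_k\|\to0$ for almost every $u$. Choose the base letters among these $u$. Then $\|S_\beta a_k-a_k\|\to0$. Since $S_\beta$ is compact, a further subsequence converges in $L^2$. Its limit is constant by (b).

(d) The transition kernel $P$ preserves mass and absolute continuity. If $\nu=\nu_a+\nu_s$ is the Lebesgue decomposition of a stationary probability, then $\nu_aP\le\nu_a$, so both parts are stationary.

Let $Z$ be a $\mu$-null set carrying $\nu_s$. Then $P^H(x,Z)=1$ for all $H$ and $\nu_s$-almost every $x$. Accessibility gives, for each $x$, some $H$ with $P^H(x,Z)<1$. Hence $\nu_s=0$.

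The density $h$ of $\nu$ satisfies $h=\mathbb E[h\circ w_1]$. Also $\int\sqrt h\,d\mu=\mathbb E\int\sqrt{h\circ w_1}\,d\mu$. Equality in Jensen's inequality forces $h\circ w_1=h$ almost surely, and (b) applies. ∎

**Lemma A2 (No invariant directions).** *If $D\ne0$, there is no $G$-invariant probability on the projective bundle $\mathbb P(D^*)$.*

*Proof.* Suppose $\nu$ is one. It projects to $\mu$ by Lemma A1(d). For continuous $\varphi$, let $h_\varphi$ be the density of the projection of $\varphi\nu$. Then $\|h_\varphi\|_\infty\le\|\varphi\|_\infty$ and $h_{\varphi\circ g}=h_\varphi\circ g$.

As the support of $\beta$ shrinks to $0$, the functions $\int\varphi\circ g_t\,\beta(t)\,dt$ converge uniformly to $\varphi$. So the smooth functions $S_\beta h_\varphi$ converge to $h_\varphi$ in $L^\infty$, and $h_\varphi$ is continuous. The formula $\nu_x(\varphi)=h_\varphi(x)$ thus defines a $G_x$-invariant probability on $\mathbb P(D_x^*)$.

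Consider the subspaces of least dimension that have positive $\nu_x$-mass. Distinct ones meet in null sets. Hence finitely many of them attain the largest mass, and $G_x$ permutes these.

On each such subspace $E$, the restricted measure gives no mass to proper subspaces. By Furstenberg's lemma, the stabilizer of such a measure in $PGL(E)$ is compact (Zimmer, 1984, §3.2). So $G_x$ acts amenably on the sum of these subspaces. Dualizing gives a nonzero amenable quotient of $D_x$, which contradicts the minimality of $D_x$. ∎

*Proof of Lemma 1.* The construction is that of Molino's (1977) basic fibration.

Let $\mathcal I\subset L^2$ be the space of functions invariant under the flows of all sections of $D$. It is closed and $G$-invariant. Applying $S_\beta$ shows that its smooth members $\mathcal I^\infty$ are dense in it. Declare $x\sim y$ if all functions in $\mathcal I^\infty$ agree at $x$ and $y$. This relation is $G$-invariant, and $B=M/\!\sim$ is compact Hausdorff.

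The projection $p$ is open. Indeed, $x\sim y$ implies $g_tx\sim g_ty$, and the points $g_ty$ with $t$ small fill a neighborhood of $y$.

By transitivity, the span of $\{df_x:f\in\mathcal I^\infty\}$ has constant dimension $q$. Near any point choose $f_1,\dots,f_q\in\mathcal I^\infty$ with independent differentials. On a small coordinate box $O$, every member of $\mathcal I^\infty$ is a smooth function of these. So $(f_1,\dots,f_q)$ is a chart on $p(O)$, the transition maps are smooth, and $p$ is a submersion.

The Stone–Weierstrass theorem gives $\mathcal I=L^2(B)$. The system descends to $B$, preserves the smooth positive density $p_*\mu$, and is accessible there.

Let $D'$ be the bundle of Section 3.2 for this system, and suppose $D'\ne0$. Since $dp_x$ kills $D_x$, the group $G_x$ acts amenably on $T_{px}B$. It therefore fixes a probability $\nu_x$ on $\mathbb P(D'^*_{px})$. The formula $\nu_{gx}=g\nu_x$ defines a continuous equivariant family. Then $\int\nu_y\,d\mu(y)$ contradicts Lemma A2 on $B$. So the loop group of $B$ is amenable.

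Finally, let $p'$ be any quotient with an amenable loop group. Then $G_x$ acts amenably on $T_xM/\ker dp'_x$, so $D\subset\ker dp'$. Smooth functions of $p'$ lie in $\mathcal I^\infty$, and $p'$ factors through $p$. ∎

## B Expansion and smoothing

Theorem 2 is trivial when $D=0$, so assume $D\ne0$. Fix finitely many smooth sections $Y_l$ that span $D$ at every point. For $\eta\in D^*$ put $|\eta|^2=\sum_l\eta(Y_l)^2$ and $g^*\eta=\eta\circ dg$.

**Lemma B1 (A fixed number of words stretch every direction).** *There are $J$, $j_0$ and $c>0$ with the following property. For $j\ge j_0$, independent copies $g_1,\dots,g_J$ of $w_j$ satisfy, with probability at least $3/4$,*
$$\sum_{i=1}^J|g_i^*\eta|^2\ge e^{2cj}|\eta|^2\qquad\text{for all }\eta\in D^*. \tag{6}$$

*Proof.* Consider the Markov chain $[\eta]\mapsto[w_1^*\eta]$ on $\mathbb P(D^*)$, with continuous drift $a([\eta])=\mathbb E\log(|w_1^*\eta|/|\eta|)$. We first show that $\int a\,d\nu>0$ for every stationary probability $\nu$. This is a form of the criterion of Furstenberg (1963) and Ledrappier (1986).

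Suppose instead that some ergodic stationary $\nu$ has $\int a\,d\nu\le0$. It projects to $\mu$, and its conditional measures satisfy $\nu_x=\mathbb E[w_1^*\nu_{w_1x}]$. Let $E_x$ be the span of the support of $\nu_x$. Then $w_1^*E_{w_1x}\subset E_x$ almost surely. Integrating dimensions gives equality. By Lemma A1(b), $E$ has constant rank $k$.

By the ergodic theorem, for almost every $x$ and almost every sequence of steps, $\nu_x$-almost every covector has nonpositive exponential growth rate. These covectors span $E_x$, so
$$\limsup_j\ \tfrac1j\log\|w_j^*|_{E_x}\|\le0.$$
The mean of $\log|\det(w_j^*|_{E_x})|$ is zero, by the symmetry of the steps. The condition number of a $k\times k$ matrix $A$ is at most $\|A\|^k/|\det A|$. All these logarithms are $O(j)$, so Fatou's lemma gives
$$\mathbb E\int\log\mathrm{cond}(w_j^*|_{E_x})\,d\mu(x)=o(j).$$

Let $\lambda$ be the probability on $\mathbb P(E)$ that is $\mu$ on the base and rotation-invariant on the fibers. Let $\pi(g)$ be the unitary operator on $L^2(\lambda)$ that composes with $g^*$ and multiplies by the square root of the projective Jacobian. This Jacobian is at least $\mathrm{cond}^{-k}$.

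The operator $Q=\mathbb E\,\pi(w_1)$ is a self-adjoint contraction that preserves positivity. Jensen's inequality gives $\langle Q^j1,1\rangle\ge e^{-o(j)}$, so $\|Q\|=1$. Hence there are nonnegative unit vectors $f_i$ with $\langle Qf_i,f_i\rangle\to1$, that is, with $\mathbb E\|\pi(w_1)f_i-f_i\|^2\to0$. A weak limit of the measures $f_i^2\lambda$ on $\mathbb P(D^*)$ is invariant under almost every step, and so under $G$. This contradicts Lemma A2.

It follows that some $j_1$ satisfies $\mathbb E\log|w_{j_1}^*\eta|\ge1$ for all unit $\eta$. Otherwise, Cesàro averages of the chain would accumulate on a stationary measure with nonpositive drift.

These logarithms are bounded, so $\mathbb E|w_{j_1}^*\eta|^{-\alpha}\le1-\alpha/2$ for a small $\alpha>0$. Iteration and Markov's inequality give $c>0$ such that, for large $j$ and all unit $\eta$,
$$\Pr\big(|w_j^*\eta|\le2e^{cj}\big)\le e^{-cj}.$$

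On the unit sphere bundle, $\eta\mapsto|w_j^*\eta|$ is $e^{Cj}$-Lipschitz. Take an $e^{-Cj}$-net with at most $e^{C'j}$ points. Except with probability at most $e^{(C'-cJ)j}$, each net point is stretched by at least $2e^{cj}$ by some $g_i$. This implies (6). Choose $J>C'/c$. ∎

From now on, functions take values in a separable complex Hilbert space $\mathcal K$. No constant depends on $\mathcal K$. Choose $s$ such that the brackets of the $Y_l$ of length at most $s$ span $T\mathcal F$. Write $\nabla$ for the gradient along the leaves, and put
$$\Omega_\xi(t)=\inf_{f\text{ smooth}}\big(\|\xi-f\|+t\|\nabla f\|\big).$$

**Lemma B2 (Smoothing with a uniform constant).** *For each $k$ there is $C_k$ with the following property. For every $C^\infty$-bounded set of $k$-tuples $(Z_1,\dots,Z_k)$ of sections of $D$, there is $r_0>0$ such that, for each tuple in the set, $0<r\le r_0$ and $\xi\in L^2(M;\mathcal K)$,*
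$$\inf_{F\text{ smooth}}\Big(\|\xi-F\|+\sum_Vr^{|V|}\|VF\|\Big)\le C_k\Big(\max_{i,\,|t|\le r}\|\xi\circ e^{tZ_i}-\xi\|+\Omega_\xi(r^{2s})\Big).$$
*Here $V$ ranges over the iterated brackets of the $Z_i$ of length $1\le|V|\le s$.*

The threshold $r_0$ depends on the fields, but $C_k$ does not.

*Proof.* Write $\mathrm{osc}(\xi)$ for the maximum on the right. For small $r$, the flows have Jacobian close to one, so $\mathrm{osc}(f)\le\mathrm{osc}(\xi)+3\|\xi-f\|$. It therefore suffices to treat a smooth $\xi=f$, with $r^{2s}\|\nabla f\|$ in place of $\Omega_\xi(r^{2s})$.

Let $\mathfrak n$ be the free nilpotent Lie algebra of step $2s$ on generators $z_1,\dots,z_k$, with Baker–Campbell–Hausdorff product $*$. Let $a\mapsto a_r$ be the linear map that sends each bracket in the $z_i$ of length at most $2s$ to the same bracket in the $rZ_i$. Put $\Phi_r(a)=e^{a_r}$.

By the Baker–Campbell–Hausdorff formula, the maps $\Phi_r(a)\circ\Phi_r(b)$ and $\Phi_r(b*a)$ have the same Taylor expansion in $r$ through degree $2s$. For bounded $a,b$, they and their first derivatives in $(a,b,x)$ differ by $O(r^{2s+1})$. The implied constant depends on the fields. We absorb it into the spare factor $r$ by reducing $r_0$.

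By Chow's theorem, there are indices $i_1,\dots,i_N$ such that the products $(t_1z_{i_1})*\dots*(t_Nz_{i_N})$ with $|t_l|\le1$ cover an open subset of $\mathfrak n$. Fix a smooth probability density $\beta$ compactly supported in that subset. These choices depend only on $k$ and $s$.

For $a\in\operatorname{supp}\beta$, the map $\Phi_r(a)$ is within $O(r^{2s+1})$ of a composition $h$ of $N$ flows $e^{tZ_i}$ with $|t|\le r$. Both maps are $C^1$-close to the identity and move points within local leaves. Linear interpolation in finitely many foliation charts gives
$$\|f\circ\Phi_r(a)-f\circ h\|\le r^{2s}\|\nabla f\|.$$
Telescoping over the factors of $h$ then gives
$$\|f\circ\Phi_r(a)-f\|\le2N\,\mathrm{osc}(f)+r^{2s}\|\nabla f\|. \tag{7}$$
Set $F=\int f\circ\Phi_r(a)\,\beta(a)\,da$. Then (7) bounds $\|F-f\|$.

Let $v\in\mathfrak n$ be the bracket corresponding to $V$. We have
$$r^{|V|}V\big(f\circ\Phi_r(a)\big)=\partial_t\big|_{0}\,f\circ\Phi_r(a)\circ\Phi_r(tv).$$
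Replacing the composition by $\Phi_r((tv)*a)$ changes the velocity by a vector of size $O(r^{2s+1})$ tangent to the leaf. The resulting error has norm at most $r^{2s}\|\nabla f\|$.

Lebesgue measure on $\mathfrak n$ is a Haar measure. So, up to that error,
$$r^{|V|}VF=\int\big(f\circ\Phi_r(a)-f\big)\,\beta_v(a)\,da,\qquad \beta_v(a)=\partial_t\big|_0\,\beta((-tv)*a).$$
Here we used $\int\beta_v=0$. Applying (7) completes the proof. ∎

## C The erasure inequality

Let $L=\sum_lY_l^*Y_l$ be the self-adjoint operator of the closure of the form $\sum_l\|Y_lf\|^2$ on smooth functions. Measure oscillation along $D$ at scale $r$ by
$$\omega_\xi(r)=\big\|\min(1,r\sqrt L)\,\xi\big\|.$$
This is a seminorm in $\xi$, bounded by $\|\xi\|$. It is nondecreasing in $r$, and $\omega_\xi(1)\le\omega_\xi(r)/r$ for $r\le1$. Splitting $\xi$ spectrally at $L=r^{-2}$ gives
$$\omega_\xi(r)\le\inf_{f\text{ smooth}}\big(\|\xi-f\|+r\|\sqrt Lf\|\big)\le2\omega_\xi(r). \tag{8}$$
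For any section $Y$ of $D$, integrating along the flow and using (8) gives
$$\|\xi\circ e^{tY}-\xi\|\le C_Y\,\omega_\xi(r)\qquad(|t|\le r\le1). \tag{9}$$

Apply Lemma B2 to the fields $Y_l$. With (9) it yields, for small $r$,
$$\Omega_\xi(r^s)\le C\big(\omega_\xi(r)+\Omega_\xi(r^{2s})\big).$$
For a smooth $f$, iterate this at the scales $r,r^2,r^4,\dots$. The remainder after $i$ iterations is at most $C^ir^{2^is}\|\nabla f\|$, which tends to zero. Hence
$$\Omega_f(r^s)\le\sum_{i\ge0}C^{i+1}r^{2^i}\|\sqrt Lf\|\le C'r\|\sqrt Lf\|.$$
Together with (8), this proves a form of Hörmander's estimate. For all $\xi$ and all small $r$,
$$\Omega_\xi(r^s)\le C\,\omega_\xi(r). \tag{10}$$

**Proposition C1 (A relative Poincaré inequality).** *Let $(\sigma_u)$ be any measurable family of unitary operators on $\mathcal K$. Put*
$$R_u\xi=\sigma_u(\xi\circ T_u),\qquad \mathcal E(\xi)=\big(\mathbb E\|R_u\xi-\xi\|^2\big)^{1/2}.$$
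*Then $\omega_\xi(1)\le C\,\mathcal E(\xi)$ for all $\xi\in L^2(M;\mathcal K)$. The constant does not depend on $\mathcal K$ or $(\sigma_u)$.*

*Proof.*

**Step 1: comparing distant scales.** We show that there are $C_1$, independent of $j$, and thresholds $r_j>0$ such that
$$\omega_\xi(e^{cj}r)\le C_1\big(\omega_\xi(r)+\sqrt j\,\mathcal E(\xi)\big)\qquad(j\ge j_0,\ r\le r_j). \tag{11}$$

For a word $g$, let $R_g$ be the corresponding product of the operators $R_u^{\pm1}$. It sends $\xi$ to $\xi\circ g$ followed by a constant unitary. The operator $\bar R=\frac12\mathbb E(R_u+R_u^*)$ is a self-adjoint contraction, and $1-t^j\le j(1-t)$ on $[-1,1]$. Therefore
$$\mathbb E\|R_{w_j}\xi-\xi\|^2=2\langle(1-\bar R^j)\xi,\xi\rangle\le j\,\mathcal E(\xi)^2.$$
By Lemma B1 and Markov's inequality, we can choose words $g_1,\dots,g_J$ of length $j$ that satisfy (6) and
$$\sum_i\|R_{g_i}\xi-\xi\|^2\le2Jj\,\mathcal E(\xi)^2.$$

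Consider the fields $Z=(g_i)_*Y_l$. Their number does not depend on $j$. They lie in a $C^\infty$-bounded set that depends only on $j$. Since $e^{tZ}=g_i\,e^{tY_l}g_i^{-1}$ and $g_i$ preserves $\mu$, (9) gives, for $|t|\le r$,
$$\|\xi\circ e^{tZ}-\xi\|=\|(R_{g_i}\xi)\circ e^{tY_l}-R_{g_i}\xi\|\le C\big(\omega_\xi(r)+\sqrt j\,\mathcal E(\xi)\big).$$
Applying (6) to each real coordinate of a smooth $F$ gives
$$\sum_Z\|ZF\|^2\ge e^{2cj}\|\sqrt LF\|^2.$$

Now apply Lemma B2 to these fields. By (8), its left side is at least $\omega_\xi(e^{cj}r)$. By (10), $\Omega_\xi(r^{2s})\le\Omega_\xi(r^s)\le C\omega_\xi(r)$. This proves (11).

**Step 2: a gap at high frequency.** Since $D$ is invariant and $\mathcal U$ is compact, there is $\kappa$ such that
$$e^{-2\kappa}L\le R_u^*LR_u\le e^{2\kappa}L$$
as forms. Put $\ell=\frac12\log(1+L)$. The logarithm is operator monotone, so $R_u^*\ell R_u-\ell$ is bounded, with norm at most $\kappa$. Duhamel's formula gives
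$$\|[R_u,e^{it\ell}]\|\le\kappa|t|. \tag{12}$$

Let $W$ be large and $a\ge1$. Suppose $\zeta$ has spectral support in $a\le\ell\le a+W$. On that support, $e^a/2\le\sqrt L\le e^{a+W}$. Take $r=e^{-a-2W}$ and $j=\lceil3W/c\rceil$. Then
$$\omega_\zeta(r)\le e^{-W}\|\zeta\|,\qquad \omega_\zeta(e^{cj}r)=\|\zeta\|.$$
If $a$ exceeds a threshold $a_0(W)$, then $r\le r_j$, and (11) gives
$$\|\zeta\|^2\le C_2W\,\mathcal E(\zeta)^2, \tag{13}$$
with $C_2$ independent of $W$.

We combine these spectral windows by a partition of unity. Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. Put $\theta(t)=W^{-1/2}\chi(t/W)$ and $\xi_a=\theta(\ell-a)\xi$. Then $\int\|\xi_a\|^2da=\|\xi\|^2$. Plancherel's theorem in $a$, together with (12), gives
$$\int\|[R_u,\theta(\ell-a)]\xi\|^2da=\int|\hat\theta(t)|^2\,\|[R_u,e^{it\ell}]\xi\|^2dt\le\frac{\kappa^2\|\chi'\|_2^2}{W^2}\|\xi\|^2.$$
If $\xi$ has spectral support in $\ell\ge a_0(W)+W$, then (13) applies to every nonzero $\xi_a$. Hence
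$$\|\xi\|^2\le2C_2W\,\mathcal E(\xi)^2+\frac{2C_2\kappa^2\|\chi'\|_2^2}{W}\|\xi\|^2.$$
Fix $W$ large enough to absorb the last term. We obtain $a_1\ge1$ and $C_3$ such that
$$\|\xi\|\le C_3\,\mathcal E(\xi)\quad\text{whenever $\xi$ has spectral support in }\ell\ge a_1. \tag{14}$$

**Step 3: decay toward small scales.** We show that there is $\tau\in(0,1)$ such that, for all $\xi$,
$$\omega_\xi(\tau r)\le\tfrac12\omega_\xi(r)+C_3\,\mathcal E(\xi)\qquad(r\le e^{-a_1}). \tag{15}$$

Write $r=e^{-a}$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a new large parameter $W$, put $\Theta=\vartheta((\ell-a)/W)$.

Since $\vartheta'$ is smooth and compactly supported, there is a Schwartz function $b$ with
$$\vartheta(y)=\int\frac{e^{ity}-1}{it}\,b(t)\,dt.$$
So (12) gives $\|[R_u,\Theta]\|\le C/W$.

Split $\xi=\xi_0+\xi_1$, where $\xi_0=1_{[0,r^{-2}]}(L)\xi$. Both $\|\xi_1\|$ and $r\|\sqrt L\xi_0\|$ are at most $\omega_\xi(r)$. On the support of $\Theta$ we have $r\sqrt L\ge e^W/2$, so
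$$\|\Theta f\|\le2e^{-W}r\|\sqrt Lf\|.$$
Apply this to $\xi_0$ and to $R_u\xi_0$, and apply the commutator bound to $\xi_1$. The result is
$$\|[R_u,\Theta]\xi\|\le\frac CW\,\omega_\xi(r).$$
By (14),
$$\|\Theta\xi\|\le C_3\,\mathcal E(\Theta\xi)\le C_3\,\mathcal E(\xi)+\frac{C'}W\,\omega_\xi(r).$$

Take $\tau=e^{-3W}$. On the support of $1-\Theta$ we have $r\sqrt L\le e^{2W}$, and hence $\tau r\sqrt L\le e^{-W}\min(1,r\sqrt L)$. Thus
$$\omega_\xi(\tau r)\le\|\Theta\xi\|+e^{-W}\omega_\xi(r).$$
A large $W$ gives (15).

**Step 4: conclusion.** Choose $i$ with $2^{-i}C_1\le\frac12$. Then choose $j\ge j_0$ with $e^{cj}\tau^i\ge1$. This order of choices is possible because $C_1$ does not depend on $j$. Put $r=\min(r_j,e^{-a_1})$. By (11) and $i$ applications of (15),
$$\omega_\xi(r)\le C_1\big(\omega_\xi(\tau^ir)+\sqrt j\,\mathcal E(\xi)\big)\le\tfrac12\omega_\xi(r)+C_1\big(2C_3+\sqrt j\big)\,\mathcal E(\xi).$$
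Absorb the first term and use $\omega_\xi(1)\le\omega_\xi(r)/r$. ∎

*Proof of Theorem 2.* Take $\mathcal K=L^2(\mu;\mathbb C)$ and $\sigma_uf=f\circ T_u$. Define
$$\xi(x)=\langle\phi(x),\phi(\cdot)\rangle\in\mathcal K.$$
By whitening, $\xi$ is $\phi$ followed by a linear isometry. For a plan $w$, expanding the inner product gives $\langle R_w\xi,\xi\rangle=\|A(w)\|_F^2$. With $R=\mathbb ER_u$, it follows that
$$\mathcal E(\xi)^2=2\delta(\phi)^2,\qquad \delta_H(\phi)^2=\|\xi\|^2-\langle R^H\xi,\xi\rangle. \tag{16}$$
Proposition C1 and (9) prove (i).

For (ii), the leaves are the compact connected fibers of a smooth fiber bundle. They satisfy a uniform Poincaré inequality. With (10) and Proposition C1, this gives, for every $\zeta$,
$$\|\zeta-P_B\zeta\|\le C\,\Omega_\zeta(1)\le C'\omega_\zeta(1)\le C''\mathcal E(\zeta).$$
The same constant works when $\sigma_u$ is replaced by $e^{i\alpha}\sigma_u$, for any real $\alpha$. In that case $\mathcal E(\zeta)^2=2\|\zeta\|^2-2\,\mathrm{Re}\,e^{i\alpha}\langle R\zeta,\zeta\rangle$. Optimizing over $\alpha$ gives a new $c>0$ with
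$$|\langle R\zeta,\zeta\rangle|\le e^{-c}\|\zeta\|^2\qquad(\zeta\in\ker P_B).$$

The projection $P_B$ commutes with $R$. Berger's power inequality states that the numerical radius of an $H$-th power is at most the $H$-th power of the numerical radius (Pearcy, 1966). Hence
$$\langle R^H\xi,\xi\rangle\le\|P_B\xi\|^2+e^{-cH}\|\xi-P_B\xi\|^2.$$
Substituting in (16) proves (5). ∎

## D Construction of the retaining encoder

*Proof of Theorem 3.* By Lemma 1 we may replace $M$ by $B$. So assume that the loop group is amenable. Let $U_uf=f\circ T_u$, and fix a small $\eta>0$.

**Step 1: a nearly invariant profile.** The density $\mu$ determines a Lebesgue measure $dv$ on each tangent space. Every $dT_u$ preserves the measure $d\mu(x)\,dv$ on $TM$.

Fix a point $o$. By Lemma A1 and compactness, we can choose $g_x\in G$ with $g_xo=x$ so that $\iota_x=d(g_x)_o$ is measurable in $x$ and bounded, with bounded inverse. The matrices $\iota_{T_ux}^{-1}\,dT_u\,\iota_x$ then lie in a compact subset $\Sigma$ of $\Gamma_o$.

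By Reiter's characterization of amenability (Bekka et al., 2008, Appendix G), there is a probability $\lambda$ on $\Gamma_o$ with $\|\gamma\lambda-\lambda\|_1\le\eta^2$ for all $\gamma\in\Sigma$. Average the translates of any probability density on $T_oM$ against $\lambda$, and let $k_0$ be the square root of the result. Then $\|k_0\circ\gamma-k_0\|_2\le\eta$ for $\gamma\in\Sigma$.

The function $k_0(\iota_x^{-1}v)$ is a unit vector of $L^2(TM)$ that every $dT_u$ moves by at most $\eta$. Approximating it gives a real, continuous, compactly supported unit vector $k$ with
$$\|k\circ dT_u-k\|_{L^2(TM)}\le2\eta\qquad(u\in\mathcal U).$$

**Step 2: a kernel near the diagonal.** For small $r$, let $X_r$ be the operator on $L^2(\mu)$ with kernel
$$X_r(x,y)=r^{-n/2}\,k\big(x,\,r^{-1}\exp_x^{-1}y\big),$$
extended by zero away from the diagonal. Substitute $y=\exp_x(rv)$, and use
$$\exp_{T_ux}^{-1}T_u\exp_x(rv)=r\,dT_uv+O(r^2).$$
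As $r\to0$ we find, uniformly in $u$,
$$\|X_r\|_{\mathrm{HS}}\to1,\qquad \|[U_u,X_r]\|_{\mathrm{HS}}\to\|k\circ dT_u-k\|_{L^2(TM)}.$$

Fix a smooth embedding $(F_1,\dots,F_N)$ of $M$ into a product of unit circles in $\mathbb C^N$. Regard each $F_i$ as a unitary multiplication operator. Then $\|[F_i,X_r]\|_{\mathrm{HS}}=O(r)$.

Schur's test bounds the operator norm of $X_r$ by $O(r^{n/2})$. Projecting its range onto the mean-zero functions therefore changes it by $o(1)$ in Hilbert–Schmidt norm. Do this for a small $r$, and normalize. The result is a real operator $X$ with continuous kernel, mean-zero range and $\|X\|_{\mathrm{HS}}=1$. It satisfies $\|[V,X]\|_{\mathrm{HS}}\le3\eta$ for every $V$ among the $U_u$ and the $F_i$.

**Step 3: whitening.** The operator $\rho=XX^*$ is positive with trace one, and $\|V\rho V^*-\rho\|_1\le6\eta$ in trace norm.

We use Connes's (1976, §1.2) threshold inequality, combined with that of Powers and Størmer (1970). For positive operators $\rho,\rho'$ of trace one, they give
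$$\int_0^\infty\big\|1_{(t,\infty)}(\rho)-1_{(t,\infty)}(\rho')\big\|_{\mathrm{HS}}^2\,dt\le2\|\rho-\rho'\|_1^{1/2}.$$
Also $\int_0^\infty\operatorname{tr}1_{(t,\infty)}(\rho)\,dt=1$. So for some $t>0$, the projection $\Pi=1_{(t,\infty)}(\rho)$ has finite rank $d\ge1$ and satisfies
$$\mathbb E\|[U_u,\Pi]\|_{\mathrm{HS}}^2+\sum_i\|[F_i,\Pi]\|_{\mathrm{HS}}^2\le C\sqrt\eta\,d.$$

Let $\phi$ be a real orthonormal basis of the range of $\Pi$. It is a continuous whitened encoder, and $\Pi$ has kernel $K(x,y)=\langle\phi(x),\phi(y)\rangle$. The first term above equals $2\delta(\phi)^2$. The embedding is bi-Lipschitz, so
$$\delta(\phi)^2+\iint K(x,y)^2\,\mathrm{dist}(x,y)^2\,d\mu(x)\,d\mu(y)\le C'\sqrt\eta\,d. \tag{17}$$

**Step 4: separation.** The function $a=|\phi|/\sqrt d$ is a nonnegative unit vector of $L^2(\mu)$. By the first identity in (16) and the reverse triangle inequality,
$$\mathbb E\|a\circ T_u-a\|^2\le2\delta(\phi)^2/d.$$
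Lemma A1(c) shows that $a\to1$ in $L^2$ as $\eta\to0$.

We may assume $\varepsilon<1$. Put $\epsilon_1=\varepsilon/8$. For small $\eta$, (17) gives $\delta(\phi)^2\le\varepsilon d$. With Markov's inequality it also gives a set $M_0$ of measure at least $1-\varepsilon$ on which
$$|K(x,x)-d|\le\epsilon_1d,\qquad \int_{\mathrm{dist}(x,z)\ge\varepsilon/2}K(x,z)^2\,d\mu(z)\le\epsilon_1^2d.$$

Let $x,y\in M_0$ be at distance at least $\varepsilon$. Since $\Pi$ is a projection, $K(x,y)=\int K(x,z)K(y,z)\,d\mu(z)$. Every $z$ is at distance at least $\varepsilon/2$ from $x$ or from $y$. Cauchy–Schwarz on these two regions gives
$$|K(x,y)|\le2\epsilon_1\sqrt{1+\epsilon_1}\,d\le3\epsilon_1d.$$
Therefore
$$|\phi(x)-\phi(y)|^2=K(x,x)+K(y,y)-2K(x,y)\ge(2-8\epsilon_1)\,d=(2-\varepsilon)\,d.\qquad∎$$
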